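# A Hold-Out Proof of the Maximum Margin Similarity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum margin similarity theorem of Yang, Chu, Wang and Huang bounds the expected hinge loss of a linear classifier by the empirical hinge loss of the similarity margins. We give a short proof that averages a hold-out estimate over all splits of the data. It needs one concentration estimate, and uses no population margin, union bound or McDiarmid's inequality. It gives the theorem with its stated constants for every sample size, with an explicit classifier of norm below one. It also removes the $\log n$ and the last additive term from the bound.

## 1 Introduction

Maximum margin similarity [1] is a framework for semi-supervised learning in which labels are chosen to make each datum more similar to its own class than to the other. Its justification is Theorem 1 of [1]: if the similarity margins have small hinge loss, then some linear classifier on the similarity features has small expected hinge loss. The difficulty is that the same data define the features and measure the loss.

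The argument in [1] passes through the population margin. It compares the $n$ sample margins with their population versions, then the empirical loss of the population margin with its expectation, and finally the population margin with the classifier. Each comparison needs a concentration estimate, and the last also needs a separate treatment of an exceptional set of test points. In this paper we build the classifier on a random part of the data and test it on the rest. A deterministic inequality bounds the generalization gap by the average hold-out gap plus a small error, and Hoeffding's lemma controls that average.

Our proof draws on several earlier ideas. The similarity features are due to Balcan and Blum [2]. Bounding an average of dependent sums by convexity of the exponential is Hoeffding's device [3, Section 5]. Averaged hold-out estimates were studied by Blum, Kalai and Langford [4]. The closest work is that of Cornec [5], who bounds the convex risk of an average of subsample predictors by their average hold-out loss; our two uses of Jensen's inequality follow the same pattern. Approximating a vote by a random sub-vote is familiar from the margin analysis of boosting [6]. What we add is a comparison of the hold-out loss with the loss of the similarity margins, accurate enough to give the constants of [1].

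## 2 Maximum Margin Similarity

We recall the setting of [1], then state its theorem together with the sharper bound that the proof gives.

### 2.1 Notations

Let $S\colon\mathbb R^d\times\mathbb R^d\to[-1,1]$ be measurable. It need not be symmetric or positive semi-definite. The data $\mathcal D$ consist of $n\ge1$ independent points $\mathbf z_i=(\mathbf x_i,y_i)$ with a common law $P$ on $\mathbb R^d\times\{-1,1\}$. We write $\mathbb E_{\mathbf z}$ for expectation over a fresh point $\mathbf z=(\mathbf x,y)\sim P$. Logarithms are natural.

Put $K_j(\mathbf z)=y\,y_jS(\mathbf x,\mathbf x_j)\in[-1,1]$. The similarity margins, and their hinge loss for a fixed separation parameter $\gamma>0$, are

$$\gamma_i=\frac1n\sum_{j=1}^nK_j(\mathbf z_i),\qquad H_{\gamma,\mathcal D}=\frac1n\sum_{i=1}^n\max\Big\{0,1-\frac{\gamma_i}{\gamma}\Big\}.$$

The feature map is $F_{\mathcal D}(\mathbf x)=\frac1{\sqrt n}\big(S(\mathbf x,\mathbf x_1),\dots,S(\mathbf x,\mathbf x_n)\big)$. A linear classifier $\boldsymbol\beta\in\mathbb R^n$ has expected hinge loss

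$$L(\boldsymbol\beta)=\mathbb E_{\mathbf z}\max\Big\{0,1-\frac{y\langle\boldsymbol\beta,F_{\mathcal D}(\mathbf x)\rangle}{\gamma}\Big\}.$$

### 2.2 Theoretical Guarantee

**Theorem 1.** *Let $\boldsymbol\beta=\big(1-\frac1n\big)\frac1{\sqrt n}(y_1,\dots,y_n)$.*

*(a) For $0<\delta<1$, with probability at least $1-\delta$ over $\mathcal D$,*

$$L(\boldsymbol\beta)\le H_{\gamma,\mathcal D}+\frac{1+\sqrt{5\log(1/\delta)}}{\gamma\sqrt n}.\tag{1}$$

*(b) For $\delta_1,\delta_2,\delta_3>0$, with probability at least $1-\delta_1-\delta_2-\delta_3$ over $\mathcal D$,*

$$L(\boldsymbol\beta)\le H_{\gamma,\mathcal D}+\frac{\sqrt{\frac2n\log\frac n{\delta_1}}}{\gamma}+\sqrt{\frac2{n\gamma^2}\log\frac1{\delta_2}}+\delta_3\Big(1+\frac1\gamma\Big).\tag{2}$$

The Appendix contains the whole proof. Part (b) is Theorem 1 of [1], which asserts that some vector satisfies (2). It follows from (a) by a numerical inequality.

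Our vector is the one proposed in [1] multiplied by $1-\frac1n$, a factor that arises because a held-out datum does not vote for itself. Omitting this factor changes every margin by at most $\frac1n$. Hence (1) also holds for the vector of [1] after adding $\frac1{n\gamma}$ to its right side.

## 3 Comparison with Earlier Arguments

As printed, the proof in [1] does not quite reach (2). The deviation term $\sqrt{\frac2n\log(1/\delta_3^2)}$ in its inequality (10) is missing from its inequality (11). Its inequality (6) also makes no allowance for the bias caused by the term $j=i$ in $\gamma_i$. Theorem 1 shows that the statement is nevertheless correct. We know of no earlier complete proof with these constants.

The other short route is the stability argument of Bousquet and Elisseeff [7]. For the vector of [1], the gap $L-H_{\gamma,\mathcal D}$ has mean at most $\frac2{n\gamma}$, and it changes by at most $\frac6{n\gamma}$ when one datum is replaced. McDiarmid's inequality then bounds the gap by

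$$\frac2{n\gamma}+\frac{\sqrt{18\log(1/\delta)}}{\gamma\sqrt n}.$$

This does not imply (2), which requires $8$ in place of $18$ as $\delta_1=\delta_2=\delta/2$ and $\delta_3\le\delta$ tend to zero. Table 1 shows that the shortfall already occurs at ordinary confidence levels. The recent stability bound in [8, Corollary 1] has a longer proof, and its constants are also too large to give (2).

| | $\delta=10^{-1}$ | $\delta=10^{-2}$ | $\delta=10^{-4}$ |
|---|---|---|---|
| Stability argument [7] | 6.50 | 9.17 | 12.94 |
| Bound (2), stated in [1] | 6.90 | 8.20 | 10.25 |
| Bound (1) | 4.39 | 5.80 | 7.79 |

Table 1: Bounds on $\gamma\sqrt n\,(L-H_{\gamma,\mathcal D})$ for $n=1000$, with $\delta_1=\delta_2=\delta/2$ and $\delta_3\to0$ in (2).

## 4 Appendix

Apart from the inequalities of Jensen, Markov and Cauchy–Schwarz, the only probabilistic tool is Hoeffding's lemma [3]: *if $W$ has mean zero and takes values in an interval of length $c$, then $\mathbb Ee^{\lambda W}\le e^{\lambda^2c^2/8}$ for all real $\lambda$.*

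**Proof of Theorem 1.** The function $h(t)=\max\{0,\gamma-t\}$ is convex and $1$-Lipschitz. A sign vector $\sigma\in\{-1,1\}^n$ splits the data: points with sign $+1$ vote, and points with sign $-1$ are held out. Define the margin of the vote and its hold-out gap by

$$g_\sigma(\mathbf z)=\frac1n\sum_{j=1}^n(1+\sigma_j)K_j(\mathbf z),\qquad X_\sigma=\frac2n\sum_{i:\,\sigma_i=-1}\Big(\mathbb E_{\mathbf z}h(g_\sigma(\mathbf z))-h(g_\sigma(\mathbf z_i))\Big),$$

and let $X=2^{-n}\sum_\sigma X_\sigma$.

First, we compare $X$ with the generalization gap for fixed $\mathcal D$. Let $\mathbb E'$ be the average over the $n2^{n-1}$ pairs $(i,\sigma)$ with $\sigma_i=-1$. Thus $i$ is uniform and, given $i$, the other signs are independent and uniform. By definition,

$$X=\mathbb E'\,\mathbb E_{\mathbf z}h(g_\sigma(\mathbf z))-\mathbb E'h(g_\sigma(\mathbf z_i)).\tag{3}$$

Since $\mathbb E'\sigma_j=-\frac1n$, we have $\mathbb E'g_\sigma(\mathbf z)=y\langle\boldsymbol\beta,F_{\mathcal D}(\mathbf x)\rangle$. By Jensen's inequality, the first term of (3) is at least $\gamma L(\boldsymbol\beta)$. Given $i$, only one sign is fixed, so any product of two distinct signs still has mean zero. Therefore

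$$\mathbb E'\big(g_\sigma(\mathbf z_i)-\gamma_i\big)^2=\mathbb E'\Big(\frac1n\sum_j\sigma_jK_j(\mathbf z_i)\Big)^2=\frac1{n^2}\,\mathbb E'\sum_jK_j(\mathbf z_i)^2\le\frac1n.$$

By the Lipschitz property and Cauchy–Schwarz, $\mathbb E'h(g_\sigma(\mathbf z_i))\le\gamma H_{\gamma,\mathcal D}+\frac1{\sqrt n}$. So for every $\mathcal D$,

$$\gamma\big(L(\boldsymbol\beta)-H_{\gamma,\mathcal D}\big)\le X+\frac1{\sqrt n}.\tag{4}$$

Next, we bound the tail of $X$. Fix $\sigma$ with $k$ positive signs and condition on the $k$ voting points. Then $g_\sigma$ is a fixed function with $|g_\sigma|\le 2k/n$. Hence $X_\sigma$ is a sum of $n-k$ independent terms of mean zero, each with values in an interval of length $8k/n^2$. Since $k^2(n-k)\le\frac4{27}n^3\le\frac5{32}n^3$, Hoeffding's lemma gives

$$\mathbb E_{\mathcal D}\,e^{\lambda X_\sigma}\le\exp\Big(\frac{8\lambda^2k^2(n-k)}{n^4}\Big)\le\exp\Big(\frac{5\lambda^2}{4n}\Big).$$

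By Jensen's inequality $e^{\lambda X}\le2^{-n}\sum_\sigma e^{\lambda X_\sigma}$, so the last bound holds for $X$ as well. For $t>0$, Markov's inequality with $\lambda=2nt/5$ gives $\Pr[X>t]\le e^{-nt^2/5}$. Taking $t=\sqrt{5\log(1/\delta)/n}$ and using (4) proves (a).

Finally, we deduce (b). We may assume $\delta:=\delta_1+\delta_2<1$, as otherwise there is nothing to prove. Put $u=\log\frac1\delta$, $a=\sqrt{2\log(1/\delta_1)}$ and $b=\sqrt{2\log(1/\delta_2)}$. From $\delta_1,\delta_2\le\delta$ we get $ab\ge2u$, and from $\delta_1\delta_2\le\delta^2/4$ we get $a^2+b^2\ge4u+4\log2$. By $\log2>\frac23$ and Cauchy–Schwarz,

$$(a+b)^2\ge\frac83+8u=\Big(1+\frac53\Big)(1+3u)\ge\big(1+\sqrt{5u}\big)^2.$$

Thus (a) gives $L(\boldsymbol\beta)\le H_{\gamma,\mathcal D}+\frac{a+b}{\gamma\sqrt n}$ with probability at least $1-\delta_1-\delta_2$, and this bound is at most the right side of (2). □
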